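# The Price of Quantitative Support Certificates under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) report can back a statement in two ways. It can declare that the statement's support clears a reporting threshold, or it can attach a number that bounds the support closely from below. In the PrivCert framework of Takahashi and Hiraoka, the number costs essentially nothing extra, both for one statement and for $m$ unrestricted statements. We show that for structured statements the two costs can be exponentially far apart. We construct $m$ statements whose emit-or-abstain decisions can all be made under pure $\varepsilon$-DP with a margin of $\mathrm{polylog}(m)/\varepsilon$ records, on every dataset and at any common threshold. Numerical certificates for the same statements must be loose by $\widetilde\Omega(m^{1/4})$ records in the worst case, even under $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le 1/(50\sqrt m)$.

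We also determine the whole trade-off under approximate DP, for constant $\varepsilon$ and inverse-polynomial $\delta$ in this range. Consider binary support predicates on a universe containing a record that supports no statement and one that supports all. If decisions are possible with margin $w$ at every dataset size, then numerical certificates are possible with width $\widetilde O(\min\{m^{1/4}w^{3/4},\sqrt m\})$. For every $w$, this is optimal up to logarithmic factors.

## 1 Introduction

The reader of a report on confidential data cannot check its claims against the records. Differential privacy [2] protects those records, but does not say whether a claim is common or rare among them. Takahashi and Hiraoka [1] address this with PrivCert, a contract under which a statement with support below a threshold is rarely emitted.

They distinguish two kinds of evidence. A threshold-level certificate says only that the statement passed. A quantitative certificate also says approximately how many records support it. Their Laplace instantiation, PrivCert-PF, gives quantitative certificates, while their certification lower bounds apply even to bare decisions.

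The two sides match in both settings that they analyze. For one statement, PrivCert-PF reaches emission probability $1/2$ within one record of the best decision rule [1, Corollary 1]. For $m$ statements whose records realize all $2^m$ support patterns, its margin of $O(m/\varepsilon)$ records is optimal under pure DP [1, Theorem 5].

Statements are often related by implication, so that most support patterns cannot occur, and [1] notes that structure may lower the cost. We ask whether it lowers both costs together. We call the gap between them the *price of quantitative certificates*.

**Contributions.** We prove four results, under the conventions of Section 3.

1. Decisions are expensive on statements that can be *tied*, that is, given exactly equal support. The margin must be at least a constant times the factorization norm $\gamma_2$ of any tied submatrix with at most $m$ columns (Section 4.1).
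2. Every family with decision margin $w$ has approximate-DP quantitative certificates of width $\widetilde O(m^{1/4}w^{3/4})$ (Section 4.2).
3. There is a family with polylogarithmic decision margin under pure DP whose quantitative certificates need width $\widetilde\Omega(m^{1/4})$, even under approximate DP (Section 5.2).
4. Under approximate DP, the bound $m^{1/4}w^{3/4}$ is attained up to logarithmic factors for every $1\le w\le m^{1/3}$. At $w=m^{1/3}$ it meets the general upper bound $\sqrt m$ (Section 5.3).

Thus a mechanism that estimates every support and then applies the threshold can be far from optimal, however well its estimator is tailored to the statements.

## 2 Related Work

**Threshold decisions.** The sparse vector technique [3] and the Between Thresholds algorithm [4] are cheap when few queries lie above, or near, the threshold. Our guarantees assume neither condition. Hardt, Rothblum and Servedio [5] obtain numerical answers by learning threshold functions at many levels. We compare numerical answers with decisions at one level.

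**Quantiles and distribution functions.** For a chain of nested statements, the decision problem is to find one quantile and the numerical problem is to release a distribution function [6]. This is the closest earlier instance of our comparison. The gap there is at most polylogarithmic in $m$, by the binary tree mechanism [7, 8]. We know of no earlier gap polynomial in $m$ for a fixed family and worst-case datasets.

**Factorization norms.** Discrepancy and factorization norms govern the error of numerical query release [9, 10, 11]. Theorem 1(a) is a variant of those known lower bounds, adapted to per-statement certificates. The new part of that theorem is (b), which concerns one-bit answers. Its proof sums by parts against a prior, in the spirit of fingerprinting arguments [12, 13].

**Borrowed tools.** We use the dual formula for $\gamma_2$ [14], its comparison with determinants [15], and Vershynin's theorem on integer cells [16]. The analysis of our random paths uses the idea of local nondeterminism [18]. Charging each edge of a sparse graph to one endpoint is a standard device, used for factorization norms in [19].

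## 3 Decisions and Quantitative Certificates

**Statements and support.** A family of $m\ge2$ statements over a finite record universe $\mathcal X$ is a matrix $A\in\{0,1\}^{m\times\mathcal X}$. A dataset $R\in\mathcal X^n$ with histogram $h$ gives statement $s$ the support count $N_s=(Ah)_s$. Adjacent datasets differ by one replacement. We assume throughout that $\mathcal X$ contains a *blank* record, supporting no statement, and a *full* record, supporting all of them.

Fix $\theta\in(0,1)$ and put $t=\lceil n\theta\rceil$. We measure margins in records; dividing by $n$ gives the units of [1].

**Two contracts.** A *decision mechanism with margin $w$* outputs a set $O$ of statements such that, for every dataset and every $s$,
$$
N_s<t\ \Rightarrow\ \Pr[s\in O]\le\beta,\qquad N_s\ge t+w\ \Rightarrow\ \Pr[s\in O]\ge1-\beta .
$$
This is the fine-grained contract of [1]. A *quantitative certifier of width $w$* outputs numbers $c_s$, with $c_s=0$ on abstention, such that
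$$
\Pr[c_s>N_s]\le\beta,\qquad N_s\ge t+w\ \Rightarrow\ \Pr[c_s\ge N_s-w]\ge1-\beta .
$$
A guarantee is *whole-report* if, with probability at least $1-\beta$, none of the prohibited errors occurs for any statement. Our lower bounds assume only per-statement guarantees, and our mechanisms give whole-report guarantees.

**Optimal costs.** Let $\mathrm{Dec}(A)$ and $\mathrm{Quant}(A)$ be the least integers $w\ge1$ for which the respective contract can be met under $(\varepsilon,\delta)$-DP for every $n$. Neither depends on $\theta$, because padding with blank and full records simulates any pair $(n,t)$ at a larger dataset size.

**Conventions.** We assume
$$
0<\varepsilon\le1,\qquad 0<\beta\le\tfrac14,\qquad 0<\delta\le\tfrac1{50\sqrt m}.
$$
The letters $c,C$ denote positive absolute constants. Tildes hide factors polynomial in $1/\varepsilon$ and $\log(m/(\beta\delta))$. The norm $\gamma_2(B)$ is the least $\Gamma$ such that $B=L\Psi$, where the rows of $L$ have Euclidean norm at most $\Gamma$ and the columns of $\Psi$ have norm at most $1$.

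## 4 Limits on the Advantage of Threshold Decisions

We first bound how much any decision mechanism can save. Proofs are in Appendix A.

### 4.1 Tied Statements

Call a submatrix $B$ of $A$ *tied* if $Bh$ is a constant vector for some vector $h$ with all entries positive.

**Theorem 1 (Cost of ties).** *Let $B$ be a submatrix of $A$ with at most $m$ columns.*

*(a) For every $n\ge Cm\sqrt{\log m}/(1-\theta)$, every $(\varepsilon,\delta)$-DP quantitative certifier has width at least $c\,\gamma_2(B)$.*

*(b) If $B$ is tied, then $\mathrm{Dec}(A)\ge c\,\gamma_2(B)$.*

Decisions can therefore be much cheaper than numbers only if the hard submatrices cannot be tied.

### 4.2 From Decisions to Quantitative Certificates

**Theorem 2 (Upper bound on the price).** *Every family of $m$ statements satisfies*
$$
\gamma_2(A)\le C\log^3(2m)\;m^{1/4}\,\mathrm{Dec}(A)^{3/4}.
$$
*Consequently,*
$$
\mathrm{Quant}(A)=\widetilde O\big(\min\{m^{1/4}\mathrm{Dec}(A)^{3/4},\ \sqrt m\}\big).
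$$

The proof groups statements with similar row sums. If a group has a large factorization norm, a volume argument reweights the records so that a hard part of the group is exactly tied.

## 5 Families That Attain the Limit

Proofs and pseudocode for this section are in Appendix B.

### 5.1 Path Families

In the basic construction a record is a slowly varying time series, and a statement says that its value at time $i$ exceeds $y$. The general construction refines each such statement using an *inner matrix* $F\in\{0,1\}^{b\times b}$.

Let $T=2^d$ with $d\ge1$. There are $bT^2$ *ordinary* records. Each record $r$ has a label $u(r)\in[b]$, and each label is used $T^2$ times. It also has an integer path $r(0),\dots,r(T-1)$ that is $d$-Lipschitz and satisfies $|r(i)|<dT$. The blank and full records have the constant paths $-dT$ and $dT$.

Statements are triples $(i,y,j)$ of integers with $0\le i<T$, $|y|<dT$ and $0\le j\le b$. Set $F_{0,u}=0$. Record $r$ supports $(i,y,j)$ if
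$$
r(i)>y,\qquad\text{or}\qquad r(i)=y\ \text{ and }\ F_{j,u(r)}=1 .
$$
This gives $T(2dT-1)(b+1)$ statements. Given $m\ge12b$, we take $T$ as large as possible so that this number is at most $m$, and duplicate statements to reach $m$. Then
$$
T\ge c\sqrt{m/(b\log m)}. \tag{1}
$$

The paths are chosen once, at random, and are public. The dataset is an arbitrary multiset of records.

### 5.2 An Exponential Separation

**Theorem 3 (Cheap decisions, expensive certificates).** *For every $m\ge12$ there is a family of $m$ statements, over a universe of at most $m$ records, with the following properties.*

*(a) For every $n$ and $\theta$, a pure $\varepsilon$-DP decision mechanism has whole-report margin $O(\log^7(m/\beta)/\varepsilon)$.*

*(b) For every $n\ge Cm\sqrt{\log m}/(1-\theta)$, every $(\varepsilon,\delta)$-DP quantitative certifier has width at least $c\,m^{1/4}/\log^4m$.*

Here $b=1$ and $F=(1)$. Deciding all statements amounts to finding one quantile at each time, and these quantiles form a Lipschitz curve. The paths are chosen so that no curve stays close to many of them at many times. Counting along one Lipschitz curve is then cheap, and a binary search over such curves finds the quantiles. Quantitative certificates must instead resolve all heights at all times, which costs about $\sqrt T$.

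### 5.3 The Full Trade-off

**Theorem 4 (Tightness at every margin).** *For every $m\ge12$ and $1\le w\le m^{1/3}$ there is a family of $m$ statements with*
$$
\mathrm{Dec}(A)=\widetilde O(w)\qquad\text{and}\qquad \mathrm{Quant}(A)\ge c\,\frac{m^{1/4}w^{3/4}}{\log^4m}.
$$

The inner matrix is random, has $b\approx w^3$ rows, and has a different bias in each row. Its factorization norm is of order $\sqrt b$, but the biases spread the support counts enough to allow decisions with margin $\widetilde O(b^{1/3})$.

For $w>m^{1/3}$, the family with $w=m^{1/3}$ already needs width $\widetilde\Omega(\sqrt m)$. Hence, for every $w\ge1$, the worst-case width among families with decision margin $\widetilde O(w)$ is
$$
\widetilde\Theta\big(\min\{m^{1/4}w^{3/4},\sqrt m\}\big).
$$

## 6 Discussion and Limitations

**Private proxies.** Takahashi and Hiraoka observe that synthetic data certify the original data only under a fidelity guarantee. On the family of Theorem 3, fidelity at one prescribed threshold is much cheaper than two-sided additive fidelity.

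Run the decision mechanism at $t$ and at $t+w$, where $w$ is its margin with parameters $(\varepsilon/2,\beta/2)$. Release any dataset $\widetilde R$ consistent with both reports, or an arbitrary one if none exists. With probability at least $1-\beta$, $R$ itself is consistent. Then $N_s(R)<t$ implies $N_s(\widetilde R)<t+w$, and $N_s(R)\ge t+2w$ implies $N_s(\widetilde R)\ge t+w$. By Theorem 3(b), every private proxy still has worst-case additive error $\widetilde\Omega(m^{1/4})$.

**Scope.** The separation relies on a common threshold. If each statement may have its own threshold, the proof of Theorem 1(b) applies without ties. The hypothesis of Theorem 2 concerns all dataset sizes. The certifier in Theorem 2 and the mechanism in Theorem 4 use $\delta>0$, and we do not determine the trade-off when both sides must be pure DP. The families are artificial and the logarithmic factors are large, so the results are asymptotic and we report no experiments.

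## 7 Conclusion

Quantitative certificates are essentially free for one statement and for unrestricted statements. For structured statements under approximate DP, their price can reach a factor of $m^{1/4}$, up to logarithms, and no more. In the worst case, a decision margin $w$ corresponds to a certificate width of $\min\{m^{1/4}w^{3/4},\sqrt m\}$, again up to logarithms.

## References

[1] T. Takahashi and T. Hiraoka. PrivCert: Certifying statement support under differential privacy. arXiv:2609.38934, 2026.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[4] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[5] M. Hardt, G. Rothblum, and R. Servedio. Private data release via learning thresholds. SODA, 2012.

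[6] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

[7] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[8] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[9] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.

[10] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

[11] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[12] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

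[14] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. CCC, 2008.

[15] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. arXiv:1408.1376.

[16] R. Vershynin. Integer cells in convex sets. *Advances in Mathematics*, 2005.

[17] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 1993.

[18] S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 1973.

[19] I. Balla, L. Hambardzumyan, and I. Tomon. Factorization norm and Zarankiewicz problems. Preprint, 2025.

[20] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[21] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

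[22] R. Vershynin. *High-Dimensional Probability*. 2018.

## Appendix A: Proofs for Section 4

The norm $\gamma_2$ does not increase on passing to a submatrix or repeating rows. We write $\|\cdot\|_*$ for the trace norm and use three published facts.

- **(F1)** [14, Theorem 9]. We have $\gamma_2(B)=\max\|\mathrm{diag}(u)\,B\,\mathrm{diag}(v)\|_*$ over nonnegative unit vectors $u,v$. In particular, $\gamma_2(B)\ge\|B\|_*/\sqrt{pq}$ for a $p\times q$ matrix.
- **(F2)** [15, Theorem 3.1]. Let $\mathrm{detlb}(B)$ be the maximum of $|\det B'|^{1/k}$ over all $k$ and all $k\times k$ submatrices $B'$. If $B$ has $p$ rows, then $\mathrm{detlb}(B)\le\gamma_2(B)\le C\log(2p)\,\mathrm{detlb}(B)$.
- **(F3)** [16, Theorem 1.1]. If $K\subset\mathbb R^k$ is convex and $\mathrm{vol}(K/6)\ge1$, then the projection of $K$ onto some nonempty set of coordinates contains at least $\mathrm{vol}(K/6)$ unit cells of the integer lattice.

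### A.1 Proof of Theorem 1

We may assume that $B\in\{0,1\}^{J\times Q}$ is nonzero. Put
$$
\Gamma=\gamma_2(B)\ge1,\qquad N=|Q|\le m,\qquad M=\big\lceil\sqrt{2\ln(20N)}\,\big\rceil,\qquad H=\lceil4\Gamma\rceil .
$$

**Lemma 1.** *Let $w\ge1$ be an integer. Suppose that for each integer $|\tau|\le H$ there is a randomized map from $z\in\{-M,\dots,M\}^Q$ to $Y\in\{-1,1\}^J$ that is $(1,\delta)$-DP under changing one coordinate of $z$ by one. Suppose also that*
$$
(Bz)_j<\tau\ \Rightarrow\ \mathbb EY_j\le-\tfrac12,\qquad (Bz)_j\ge\tau+w\ \Rightarrow\ \mathbb EY_j\ge\tfrac12 .
$$
*Then $w\ge c\,\Gamma$.*

*Proof.* Assume $w\le\Gamma$. Extend the maps to $\mathbb Z^Q$ by clipping each coordinate, which preserves privacy.

**The prior.** Take an optimal factorization $B=L\Psi$. Let $q(z)=\|\Psi z\|^2+\|z\|^2$ and $\pi(z)\propto e^{-q(z)/2}$ on $\mathbb Z^Q$. Draw $z\sim\pi$, draw $\tau$ independently and uniformly from $\{-H,\dots,H\}$, and then draw $Y$. Write $x=Bz$.

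By Poisson summation, a translate of a lattice has no more Gaussian mass than the lattice itself [17]. Completing the square therefore gives $\mathbb E\,e^{\langle a,(\Psi z,z)\rangle}\le e^{\|a\|^2/2}$ for every vector $a$. Hence, for each $j$,
$$
\Pr\big[\|z\|_\infty>M\ \text{ or }\ |x_j|>3\Gamma\big]\le 2Ne^{-M^2/2}+2e^{-9/2}<\tfrac16 . \tag{2}
$$
The identity $q(z-e_i)-q(z)/2=q(z-2e_i)/2-q(e_i)$ gives
$$
\mathbb E\Big[\big(\pi(z-e_i)/\pi(z)\big)^2\Big]=e^{q(e_i)}\le e^2 . \tag{3}
$$

**The statistic.** By (F1), there are nonnegative unit vectors $u,v$ and a matrix $U$ of operator norm at most $1$ such that the numbers $\kappa_j=u_j\sum_iU_{ji}B_{ji}v_i$ sum to $\Gamma$. Each $\kappa_j$ is nonnegative, since otherwise negating row $j$ of $U$ would give a sum above $\Gamma$. Let $\phi(a)=\mathbf 1[\tau\le a\le\tau+w]$ and define
$$
G_i(z,y)=\sum_jU_{ji}u_jy_j\,\phi((Bz)_j),\qquad S=\sum_iv_i\,\mathbb E\big[G_i(z,Y)-G_i(z+e_i,Y)\big].
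$$

**Accuracy makes $S$ large.** Since $B$ is binary,
$$
\phi(x_j)-\phi(x_j+B_{ji})=B_{ji}\big(\mathbf 1[x_j=\tau+w]-\mathbf 1[x_j=\tau-1]\big).
$$
Therefore
$$
S=\sum_j\kappa_j\,\mathbb E\Big[Y_j\big(\mathbf 1[x_j=\tau+w]-\mathbf 1[x_j=\tau-1]\big)\Big].
$$
Condition on $z$. Outside the event in (2), both relevant values of $\tau$ lie in $[-H,H]$, so the conditional expectation is at least $1/(2H+1)$. On that event it is at least $-2/(2H+1)$. As $2H+1\le11\Gamma$,
$$
S\ge\frac{\Gamma}{2(2H+1)}\ge\frac1{22}.
$$

**Privacy makes $S$ small.** Let $\rho_i^2=\mathbb E\,G_i(z,Y)^2$. The operator norm bound and the uniformity of $\tau$ give
$$
\sum_i\rho_i^2\le\sum_ju_j^2\,\mathbb E\phi(x_j)\le\frac{w+1}{2H+1}\le\frac{w}{4\Gamma}.
$$
Also $|G_i|\le1$. Apply privacy between $z$ and $z+e_i$, shift the summation variable, and use Cauchy–Schwarz with (3):
$$
\mathbb E|G_i(z+e_i,Y)|\le e\,\mathbb E\Big[\frac{\pi(z-e_i)}{\pi(z)}\,|G_i(z,Y)|\Big]+\delta\le e^2\rho_i+\delta .
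$$
Thus $S\le(1+e^2)\sqrt{w/(4\Gamma)}+\delta\sqrt N$. Since $\delta\sqrt N\le1/50<1/22$, the lemma follows. ∎

**Part (a).** Let the width be $w$. We may assume $w\le\Gamma\le\sqrt m$. Form $R(z)$ by reserving $2M$ positions for each record $i\in Q$ and filling the first $M+z_i$ with that record. Add $t+w$ full records, and put blanks in all other positions. The assumption on $n$ leaves enough room.

A unit change of $z$ is one replacement, and every statement has support at least $t+w$. Set $Y_j=1$ exactly when $c_j\ge N_j(R(0))+\tau$. Since $\beta\le1/4$, Lemma 1 applies.

**Part (b).** The vectors $h$ with $Bh$ constant form a rational subspace. So we may choose $h$ integral, with all entries at least $M$ and with $Bh=t_0\mathbf 1$ for some $t_0>H$. Form $R(z)$ with $h_i+z_i$ copies of record $i$, padded with blanks as above to a common size of at least $t_0+H$. Run the decision mechanism at threshold $t_0+\tau$, and set $Y_j=1$ exactly when $j$ is emitted. Lemma 1 applies again. ∎

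### A.2 Proof of Theorem 2

Put $\ell=\log_2(2m)$.

**Lemma 2.** *Let $B$ be a nonzero binary matrix with at most $m$ rows. There are a row set $I$, a column set $Q$ and a number $\sigma\ge c\,\gamma_2(B)/\ell$ such that $|Q|\le m$, $|I|\ge|Q|/\ell$, and every nonempty $G\subseteq I$ satisfies*
$$
\det(B_{G,Q}B_{G,Q}^\top)\ge\sigma^{2|G|},\qquad \gamma_2(B_{G,Q})\ge\sigma\sqrt{|G|/|Q|}. \tag{4}
$$

*Proof.* Take an $N\times N$ submatrix attaining $\mathrm{detlb}(B)=2\sigma\ge1$, and let $Q$ be its columns. The bound on $\sigma$ is (F2). For subsets $G$ of its rows put
$$
\Phi(G)=\sigma^{-2|G|}\det(B_{G,Q}B_{G,Q}^\top),\qquad\Phi(\emptyset)=1,
$$
and let $I$ maximize $\Phi$. Maximality and Hadamard's inequality give $4^N\le\Phi(I)\le(4N)^{|I|}$, so $|I|\ge N/\ell$.

For $G\subseteq I$, Fischer's inequality gives $\Phi(I)\le\Phi(G)\Phi(I\setminus G)\le\Phi(G)\Phi(I)$. Thus $\Phi(G)\ge1$. By the AM–GM inequality, $\|B_{G,Q}\|_*\ge\sigma|G|$, and (F1) finishes the proof. ∎

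Apply Lemma 2 to $A$, obtaining $I,Q,\sigma$. Write $N=|Q|$ and $A_G=A_{G,Q}$. For a sufficiently large constant $C_1$, put
$$
W=C_1\ell^2\,\mathrm{Dec}(A),\qquad \Lambda=\frac{\sigma^2}{24W}.
$$
We will show that
$$
\sigma^4\le C\ell mW^3. \tag{5}
$$
This is immediate if $\Lambda<1$, so assume $\Lambda\ge1$.

**Claim.** *If $G\subseteq I$ and the row sums of $A_G$ lie in an interval of length $\Lambda$, then $\gamma_2(A_G)\le W$.*

Suppose that $G$ is a minimal counterexample. One binary row has norm at most $1$, so $W<\gamma_2(A_G)\le W+1\le2W$. Apply Lemma 2 to $A_G$, obtaining $I'\subseteq G$, $Q'\subseteq Q$ and $\sigma'\ge cW/\ell$. Let $k=|I'|$.

**Reweighting reaches a large volume.** Consider the zonotope $Z=A_{I'}[-\frac12,\frac12]^Q\subset\mathbb R^k$. Its volume is the sum of the absolute values of the $k\times k$ minors of $A_{I'}$. Each is at most $(2W)^k$ by (F2). Their squares sum to at least $\sigma^{2k}$, by Cauchy–Binet and (4) for $I'\subseteq I$. Hence
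$$
\mathrm{vol}(Z)\ge\big(\sigma^2/(2W)\big)^k=(12\Lambda)^k.
$$

By (F3), the projection of $Z/\Lambda$ onto some $J\subseteq I'$ contains at least $2^k$ unit cells. This projection lies in a cube of side $N/\Lambda\le m$, so $|J|\ge k/\ell$. It is symmetric and convex and contains a unit cube, so it contains the centered unit cube. That is,
$$
A_J[-\tfrac12,\tfrac12]^Q\supseteq[-\tfrac\Lambda2,\tfrac\Lambda2]^J .
$$

**A hard tie.** Let $t_0$ be the midpoint of the interval containing the row sums. By the last inclusion, some $\xi\in[-\frac12,\frac12]^Q$ satisfies $A_J(\mathbf 1+\xi)=t_0\mathbf 1$. So $A_J$ is tied, and Theorem 1(b) gives $\gamma_2(A_J)\le C\,\mathrm{Dec}(A)$. On the other hand,
$$
\gamma_2(A_J)\ge\gamma_2(A_{J,Q'})\ge\sigma'\sqrt{|J|/|Q'|}\ge\sigma'/\ell\ge c\,C_1\mathrm{Dec}(A).
$$
For large $C_1$ this is a contradiction, which proves the claim.

**Conclusion.** Applying (4) to one row shows $\Lambda\le\sigma^2\le N$. The row sums lie in $[0,N]$, which is covered by at most $2N/\Lambda$ intervals of length $\Lambda$. One of them contains the row sums of a set $G\subseteq I$ with $|G|\ge\Lambda/(2\ell)$. The claim and (4) give
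$$
W^2\ge\frac{\sigma^2\Lambda}{2\ell N}=\frac{\sigma^4}{48\ell NW}.
$$
This proves (5), and $\gamma_2(A)\le C\ell\sigma$ gives the first assertion.

The Gaussian factorization mechanism [10, 11] estimates all counts within $\alpha=O(\gamma_2(A)\sqrt{\log(1/\delta)\log(m/\beta)}/\varepsilon)$ with probability $1-\beta$. Subtracting $\alpha$ gives certificates of width $\lceil2\alpha\rceil$. Finally, $\gamma_2(A)\le\sqrt m$ for every binary matrix with $m$ rows. ∎

## Appendix B: Additional Details and Proofs for Section 5

A *test at level $\lambda$ with tolerance $E$* returns a set $O$ such that, except with a stated failure probability, every $s\in O$ has $N_s\ge\lambda-E$ and every $s\notin O$ has $N_s\le\lambda+E$. For integer $E$, running it at level $t+E$ gives whole-report margin $2E+1$. It therefore suffices to construct tests.

### B.1 Choosing the Paths

A *curve* is a map $\chi:\{0,\dots,T-1\}\to\{-dT,\dots,dT\}$. For a scale $g\in\{1,2,4,\dots,T/2\}$, let $\mathcal G(\chi,g)$ be the bipartite graph that joins a time $i$ divisible by $g$ to a record $r$ when $|r(i)-\chi(i)|\le2dg$.

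**Lemma 3.** *The paths can be chosen so that the following hold for some $1\le D=O(\log^3m)$.*

*(i) In every graph $\mathcal G(\chi,g)$, each edge can be assigned to one endpoint, its owner, so that no vertex owns more than $D$ edges.*

*(ii) The paths of two distinct ordinary records agree at no more than $D$ times.*

*Proof.* Draw the paths independently as follows. For each dyadic interval $I\subset[0,T)$ of length between $1$ and $T/2$, draw an independent $\xi_I$ uniformly from $[-1,1]$. Put
$$
\rho(i)=\sum_I\xi_I\,|I\cap[0,i)|,\qquad r(i)=\lfloor\rho(i)\rfloor .
$$
There are $d$ scales, so $\rho$ is $d$-Lipschitz. Since $d$ is an integer, so is $r$, and $|r(i)|<dT$.

**One path.** For $i'<i$, the interval $[i',i)$ contains a dyadic interval $I$ of length at least $(i-i')/4$. The variable $\xi_I$ does not affect the path up to time $i'$. Given all the other variables, $\rho(i)$ has density at most $2/(i-i')$.

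Fix $\chi$ and $g$. An edge at time $i$ confines $\rho(i)$ to an interval of length $4dg+1\le5dg$. If $i-i'=ag$, this has probability at most $10d/a$, given the path up to time $i'$.

Let $X$ count the edges from $r$ to a fixed set of times. Summing over increasing $k$-tuples of times and using $\sum_{a<T}1/a\le d$ gives $\mathbb E\binom Xk\le T(10d^2)^{k-1}$. With $\eta=1/(20d^2)$,
$$
\mathbb E(1+\eta)^X\le1+2\eta T\le m. \tag{6}
$$

**Union bound.** Choose $D_0=O(d^2\log m)$ with $(1+\eta)^{D_0}\ge m^5$. For each scale, there are at most $m^{a+a'}$ ways to choose $a$ times, the curve values at those times, and $a'$ ordinary records. By independence and (6), a given choice spans more than $D_0(a+a')$ edges with probability at most $m^{a'-5(a+a')}$. The total over all scales and all $a,a'\ge1$ is below $1/2$.

For (ii), condition on one path, use it as $\chi$, and apply (6) with $g=1$ to the other. Some pair agrees more than $D_0$ times with probability at most $m^2\cdot m^{-4}<1/2$.

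Fix paths that avoid both events. Including the blank and full records, every subgraph of every $\mathcal G(\chi,g)$ has at most $D_0+2$ edges per vertex. It therefore has a vertex of degree at most $D=2(D_0+2)$. Repeatedly give such a vertex its remaining edges and delete it. ∎

### B.2 The Factorization Norm of a Path Family

**Lemma 4.** *Suppose $F$ has at least $k\ge1$ singular values of size at least $\sigma>0$. Then the submatrix $B$ of ordinary records satisfies*
$$
\gamma_2(B)\ge\frac{\sigma k}{4bD}\sqrt{T/d}.
$$

*Proof.* For $j\ge1$, subtract row $(i,y,0)$ from row $(i,y,j)$. The differences form a matrix $B'$ with $\gamma_2(B')\le2\gamma_2(B)$. Its column for $r$ is $a_r\otimes F_{\cdot,u(r)}$, where $a_r(i,y)=\mathbf 1[r(i)=y]$.

The singular value decomposition gives a contraction $P$ with $PF=\sigma\Pi$, where $\Pi$ is an orthogonal projection of rank $k$. Applying $\mathrm{Id}\otimes P$ shows that $\|B'\|_*\ge\sigma\,\mathrm{tr}K^{1/2}$, where $K$ is the Gram matrix
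$$
K_{r,r'}=\langle a_r,a_{r'}\rangle\,\Pi_{u(r),u(r')} .
$$
Each label occurs $T^2$ times, so $\mathrm{tr}K=T^3k$. Separating the diagonal and using Lemma 3(ii) gives $\mathrm{tr}K^2\le T^4k+T^4D^2k\le2T^4D^2k$. By Hölder's inequality,
$$
\mathrm{tr}K^{1/2}\ge\frac{(\mathrm{tr}K)^{3/2}}{(\mathrm{tr}K^2)^{1/2}}\ge\frac{kT^{5/2}}{\sqrt2\,D}.
$$
The matrix $B'$ has at most $2dT^2b$ rows and has $T^2b$ columns. Now apply (F1). ∎

Suppose $F$ has at least $cb$ singular values of size at least $c\sqrt b$. Then Lemma 4 and (1) give
$$
\gamma_2(B)\ge c\,(mb)^{1/4}/\log^4m. \tag{7}
$$
Since $B$ has $bT^2\le m$ columns, Theorem 1(a) applies to it.

### B.3 Counting Along a Curve

Let $C_i(y)$ be the number of records in the dataset with $r(i)>y$. It is nonincreasing in $y$.

**Lemma 5.** *For any public $d$-Lipschitz curve $\chi$, an $\varepsilon'$-DP algorithm estimates all the counts $C_i(\chi(i))$ within $O(d^2D\log(m/\beta')/\varepsilon')$, with probability $1-\beta'$.*

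*Proof.* For $i>0$, let $g$ be the largest power of two dividing $i$. Consider the increment
$$
C_i(\chi(i))-C_{i-g}(\chi(i-g))=\sum_r\Delta_{i,r}h_r,\qquad \Delta_{i,r}\in\{-1,0,1\}.
$$
If $\Delta_{i,r}\ne0$, the $2d$-Lipschitz function $r-\chi$ is positive at exactly one of $i-g$ and $i$. Then $(i,r)$ is an edge of $\mathcal G(\chi,g)$. Split the sum according to the owner of this edge, which is public information.

With budget $\varepsilon'/2$, release a Laplace histogram of $h$. Use it for the at most $D$ terms owned by time $i$.

With the other half, apply the Laplace mechanism to the vector consisting of $C_0(\chi(0))$ and, for each $i>0$, the sum of the terms owned by records. A record owns at most $D$ edges at each of $d$ scales, so this vector has $\ell_1$-sensitivity at most $2(dD+1)$.

With probability $1-\beta'$, the initial count and all increments are estimated within $O(dD\log(m/\beta')/\varepsilon')$. Each desired count is the initial count plus at most $d$ increments. ∎

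### B.4 Proof of Theorem 3

If $\lambda>n$, abstaining on every statement is a valid test. So assume $0\le\lambda\le n$.

**Algorithm 1 (Quantile-curve search).** Start with $\mathrm{lo}\equiv-dT$ and $\mathrm{hi}\equiv dT$. Repeat the following $\lceil\log_2(2dT)\rceil+1$ times, and return $\mathrm{lo}$.

1. Put $\chi=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$, and obtain estimates $\widehat C_i$ from Lemma 5.
2. At each $i$ with $\mathrm{lo}(i)<\mathrm{hi}(i)$, set $\mathrm{lo}(i)=\chi(i)+1$ if $\widehat C_i\ge\lambda$, and set $\mathrm{hi}(i)=\chi(i)$ otherwise.
3. Replace $\mathrm{lo}(i)$ by $\max_{i'}(\mathrm{lo}(i')-d|i-i'|)$, and $\mathrm{hi}(i)$ by $\min_{i'}(\mathrm{hi}(i')+d|i-i'|)$.

**Privacy.** Step 3 keeps both curves $d$-Lipschitz, so every queried curve is $d$-Lipschitz. Divide $\varepsilon$ and $\beta$ equally among the $O(d)$ rounds. The algorithm is $\varepsilon$-DP by adaptive composition. With probability $1-\beta$, all estimates have error at most
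$$
E=O(d^3D\log(m/\beta)/\varepsilon)=O(\log^7(m/\beta)/\varepsilon).
$$

**Invariant.** On that event, for all $i$,
$$
C_i(\mathrm{lo}(i)-1)\ge\lambda-E,\qquad C_i(\mathrm{hi}(i))\le\lambda+E .
$$
This holds initially and is preserved by step 2. Step 3 preserves it because all paths are $d$-Lipschitz. Indeed, $r(i')\ge\mathrm{lo}(i')$ implies $r(i)\ge\mathrm{lo}(i')-d|i-i'|$, and $r(i)>\mathrm{hi}(i')+d|i-i'|$ implies $r(i')>\mathrm{hi}(i')$.

No gap $\mathrm{hi}(i)-\mathrm{lo}(i)$ ever increases, and each round at least halves every positive gap. So finally $\mathrm{hi}\le\mathrm{lo}$, and the returned curve $\chi^\star$ satisfies
$$
C_i(\chi^\star(i)-1)\ge\lambda-E,\qquad C_i(\chi^\star(i))\le\lambda+E. \tag{8}
$$

**Decisions.** The support of $(i,y,j)$ lies between $C_i(y)$ and $C_i(y-1)$. By (8), it is correct to emit when $y<\chi^\star(i)$. It is correct to abstain when $y>\chi^\star(i)$, and on $(i,\chi^\star(i),0)$. All of this holds for any inner matrix.

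Now take $b=1$ and $F=(1)$, so that the universe has $T^2+2\le m$ records. The remaining statement $(i,\chi^\star(i),1)$ has support $C_i(\chi^\star(i)-1)$, and we emit it. This proves part (a). Part (b) follows from (7) and Theorem 1(a). ∎

### B.5 The Inner Matrix

We use two more published facts.

- **(F4)** [21, Theorem 5.1]. Draw $b$ independent points from a distribution $\mu$. Suppose a class of sets has at most $\mathsf S$ traces on any $2b$ points. With probability $1-\eta$, every set $Z$ in the class contains at most $2b\mu(Z)+4\ln(4\mathsf S/\eta)$ sample points.
- **(F5)** [20]. On $n'$ records from a universe of size $U$, private multiplicative weights answers $q$ counting queries under $(\varepsilon',\delta')$-DP. With probability $1-\beta'$, every count has error at most $\sqrt{n'}\cdot\mathrm{poly}(1/\varepsilon',\log(qUn'/(\beta'\delta')))$.

**Lemma 6.** *For all sufficiently large $b$, there is a matrix $F\in\{0,1\}^{b\times b}$ with the following properties.*

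*(i) At least $cb$ singular values of $F$ are at least $c\sqrt b$.*

*(ii) Let $k\ge b^{2/3}$ be an integer, and let $h\in\mathbb Z_{\ge0}^b$ have at least $k$ nonzero entries. Then any interval of length $2k^2/b$ contains at most $C_2k\log b$ entries of $Fh$, for an absolute constant $C_2\ge1$.*

*Proof.* Draw all $p_j$ and $U_{ju}$ independently and uniformly from $[0,1]$. Put $F_{ju}=\mathbf 1[U_{ju}\le p_j]$ and $\Xi_{ju}=F_{ju}-p_j$. Each of the next three properties holds with probability $1-o(1)$.

**Singular values.** Given $p$, the entries of $\Xi$ are independent, centered and bounded, so its operator norm is $O(\sqrt b)$ [22, Theorem 4.4.5]. The rows are independent and $\mathbb E\,\Xi_{ju}^2=1/6$, so $\|\Xi\|_F^2\ge b^2/7$. Hence $\Omega(b)$ singular values of $\Xi$ are at least $\sqrt{b/14}$. Since $F-\Xi$ has rank one, (i) follows.

**Fluctuations.** For every $k\le b$ and every $a\in[0,1]^b$ with $\sum_ua_u=k$, fewer than $k$ rows have $|(\Xi a)_j|>2\sqrt{k\ln b}$.

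To see this, fix $k$ rows, a sign for each, and $k$ columns. By Hoeffding's inequality, the signed sum of these entries of $\Xi$ exceeds $2k\sqrt{k\ln b}$ with probability at most $b^{-8k}$. There are at most $b^{3k}$ choices. A union bound handles all indicator vectors $a$. The bound on signed sums extends to every admissible $a$ by convexity.

**Slabs.** For every $k\le b$, every $g\ge0$ with at most $k$ nonzero entries, every $\nu>0$ and every interval $I$,
$$
\#\{j:\langle g,F_j\rangle+\nu p_j\in I\}\le2b|I|/\nu+Ck\log b. \tag{9}
$$

Given the variables $U_{ju}$, the expression $\langle g,F_j\rangle+\nu p_j$ increases with $p_j$ at rate at least $\nu$. So it lies in $I$ with probability at most $|I|/\nu$. For a fixed support of $g$, these events are intersections of two halfspaces in $\mathbb R^{k+1}$. By Sauer's lemma, the whole class has at most $b^k(2b+1)^{2k+4}$ traces on $2b$ points. Apply (F4) to the points $(p_j,F_j)$, with $\eta=b^{-2}$ for each $k$.

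**Proof of (ii).** The function $\tau\mapsto\sum_u\min(h_u/\tau,1)$ is continuous, is at least $k$ at $\tau=1$, and tends to zero. Choose $\tau\ge1$ where it equals $k$. Put $a_u=\min(h_u/\tau,1)$ and $g=h-\tau a$. Then $g\ge0$ has at most $k$ nonzero entries, and
$$
(Fh)_j=\langle g,F_j\rangle+\tau k\,p_j+\tau(\Xi a)_j .
$$
Discard the fewer than $k$ rows with large fluctuation. Apply (9) with $\nu=\tau k$ to the given interval, enlarged by $2\tau\sqrt{k\ln b}$ on each side. The number of entries in the given interval is at most
$$
k+4k+8b\sqrt{(\ln b)/k}+Ck\log b.
$$
This is $O(k\log b)$, because $b/\sqrt k\le k$. ∎

**Lemma 7.** *For this $F$ and any real level $\lambda$, there is a test for the entries of $Fh$ with tolerance $b^{1/3}\,\mathrm{poly}(1/\varepsilon',\log(b/(\beta'\delta')))$ and failure probability $\beta'$. It is $(\varepsilon',\delta')$-DP under changing one entry of $h\in\mathbb Z_{\ge0}^b$ by one.*

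*Proof.* **Two estimators.** Divide the budgets among $\lceil\log_2b\rceil+2$ calls. For a suitable $\kappa\ge1$ of the stated polynomial form, each call can run either of the following.

The *Gaussian estimator* answers any $q$ public rows within $\kappa\sqrt q$.

The *sparse estimator* takes a public integer $k$. It is always private, and answers all rows within $\kappa\sqrt k$ if $h$ has at most $k$ nonzero entries. It first releases a Laplace histogram $\widetilde h$ with a high-probability error bound $\eta$, and puts $g_u=\max(0,\lceil\widetilde h_u-\eta\rceil)$. It lists the multiset $(h-g)_+$ in a fixed order, and truncates it or pads it with blanks to size $\lceil2\eta k\rceil$. It then applies (F5) and adds $Fg$.

Given $g$, a unit change of $h$ changes this multiset by at most one replacement, which proves privacy. When the histogram is accurate, $0\le h_u-g_u\le\min(h_u,2\eta)$. So nothing is truncated if $h$ has at most $k$ nonzero entries, which proves accuracy.

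**Shrinking the window.** We maintain a public set $S$ of undecided rows, all with counts within $V$ of $\lambda$. Begin with the Gaussian estimator on all rows. Decide those whose estimates are more than $\kappa\sqrt b$ from $\lambda$, and set $V=2\kappa\sqrt b$.

In each later round, put $k=\lceil\sqrt{bV}\rceil$. If $|S|\le C_2k\log b$, run the Gaussian estimator on $S$. Otherwise run the sparse estimator. As long as $V\ge b^{1/3}$, we have $k\ge b^{2/3}$ and $2V\le2k^2/b$. In the second case, Lemma 6(ii) then shows that $h$ has fewer than $k$ nonzero entries.

In both cases the error is at most $\kappa'(bV)^{1/4}$, where $\kappa'=\kappa\sqrt{2C_2\log b}$. This is at most $V/4$ whenever $V>V^\star=(4\kappa')^{4/3}b^{1/3}$. Decide the rows whose estimates are more than $V/4$ from $\lambda$, and halve $V$.

After at most $\lceil\log_2b\rceil$ rounds we have $V\le V^\star$, and we abstain on the remaining rows. The tolerance is $V^\star$. ∎

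### B.6 Proof of Theorem 4

If $w$ is below a suitable absolute constant, use Theorem 3. Otherwise put $b=\lfloor w^3/12\rfloor$, so that $m\ge12b$, and take $F$ from Lemma 6. The lower bound on $\mathrm{Quant}(A)$ follows from (7) and Theorem 1(a).

For the decision mechanism, divide $\varepsilon$ and $\beta$ equally among four steps.

1. Run Algorithm 1 to obtain $\chi^\star$. As in B.4, this decides everything except the statements $(i,\chi^\star(i),j)$ with $j\ge1$ and $|\chi^\star(i)|<dT$.
2. Use Lemma 5 to obtain estimates $\widehat C_i$ of $C_i(\chi^\star(i))$.
3. Release a Laplace histogram $\widetilde h$, rounded to nonnegative integers.
4. For each remaining time $i$, form a vector $h^{(i)}\in\mathbb Z_{\ge0}^b$ as follows. Each record $r$ with $r(i)=\chi^\star(i)$ contributes to coordinate $u(r)$. It contributes $h_r$ if it owns the edge $(i,r)$ of $\mathcal G(\chi^\star,1)$, and $\widetilde h_r$ otherwise. Run an independent copy of Lemma 7 on $h^{(i)}$ at level $\lambda-\widehat C_i$, with $\varepsilon'=\varepsilon/(8D)$, $\delta'=\delta/(8D)$ and $\beta'=\beta/(4T)$. Emit $(i,\chi^\star(i),j)$ if this test returns $j$.

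**Privacy.** Condition on the first three steps. Replacing one record causes at most $2D$ unit changes in total among the vectors $h^{(i)}$. By group privacy, step 4 is $(\varepsilon/4,\ 2De^{\varepsilon/4}\delta')$-DP, and hence $(\varepsilon/4,\delta)$-DP. The whole mechanism is $(\varepsilon,\delta)$-DP.

**Accuracy.** If every contribution to $h^{(i)}$ were exact, the support of $(i,\chi^\star(i),j)$ would equal $C_i(\chi^\star(i))+(Fh^{(i)})_j$. Time $i$ owns at most $D$ edges, so the noisy contributions change this quantity by $\widetilde O(1)$. The estimate $\widehat C_i$ also has error $\widetilde O(1)$. With probability at least $1-\beta$, all decisions therefore have tolerance $\widetilde O(b^{1/3})=\widetilde O(w)$. ∎
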